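# Learnable Template Rules and a Converse to the Frankl–Wilson Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A template rule computes a score from a picture and an unknown template, and accepts the picture if the score lies in a fixed set $A$. Suppose that the score is the number of common black pixels, and that $A$ is finite or contains arbitrarily long arithmetic progressions. The rule is shown to be learnable from positive-only examples if and only if $A$ is eventually periodic and each rejected score differs from all accepted scores modulo some prime power. The corresponding criterion is proved for scores in $\mathbb Z^k$ when $A$ has positive upper density, and for scores in any finitely generated group when finitely many translates of $A$ cover the group. The lower bounds are unconditional. The main construction also determines, for every fixed modulus, which modular restrictions on sizes and intersections force a set system to have polynomial size. It yields superpolynomial set systems with only two intersection sizes modulo 6, and three-query locally decodable codes of subexponential length over every field.**

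*Index Terms*—**Learnability, locally decodable codes, positive examples, restricted intersections, template matching.**

## I. Introduction

A simple way of comparing a picture with a template is to count the black pixels they have in common. A rule then specifies which counts are acceptable. We ask for which rules a machine can learn to recognize the acceptable pictures when it does not know the template and is never shown a counterexample.

Shvaytser [18] studied template concepts in Valiant's model [19]. He showed that exact matching is learnable from positive-only examples, while forbidden templates and approximate matching with a percentage threshold are not. His counting criterion is a sufficient condition for nonlearnability, and it leaves most rules undecided. General characterizations of learning with one-sided error are known [14], [17], also in the presence of membership queries [11]. Applied to a template rule, they turn the question into an extremal problem that still has to be solved. Programs over finite monoids were studied in [8] in models with queries.

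Three examples show that the answer is arithmetical:

1) Accept if the count is 1 or 5 modulo 6.
2) Accept if the count is 0 or 1 modulo 6.
3) Accept if the count is squarefree.

We will see that only the first rule is learnable. Each count that it rejects is exposed either modulo 2 or modulo 3. In the second rule the rejected count 3 looks acceptable modulo every prime power. In the third rule every rejected count is exposed by a prime power, but the rule is not periodic. For the rules covered by Theorem 1 below, these are the only two reasons for nonlearnability.

The extremal problem behind the second example concerns set systems. Modulo a prime power, if the sizes of the sets lie in a residue class that their pairwise intersections avoid, then the number of sets is polynomial (Frankl and Wilson [6]; see also [1]). Grolmusz [9] showed that this fails modulo 6, using the polynomials of Barrington, Beigel, and Rudich [2]. His construction and its refinement by Kutin [15] need $2^r-1$ intersection residues to exploit $r$ primes. In particular they need three residues modulo 6, so they do not apply to the second example. Recent work on private information retrieval [10] keeps these residues and economizes in the decoding instead.

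Our main construction removes this restriction. It gives superpolynomial families for *every* nonempty set of residues that is not excluded by a prime power. Thus, for a fixed modulus, the prime power theorem is the only source of polynomial bounds.

Section II gives the definitions and the main theorem. Section III contains the construction. Learnable rules are treated in Section IV and nonlearnable rules in Section V. Section VI gives the applications to set systems and codes.

## II. Preliminary Definitions

A picture is a vector $v\in\{0,1\}^{n^2}$. Its pixels are listed in raster order, and 1 means black.

A *template rule* is a triple $(G,\Gamma,A)$ that does not depend on $n$. Either $G=\mathbb N=\{0,1,\dots\}$ under addition and $\Gamma=\{0,1\}$, or $G$ is a group and $\Gamma$ is a finite generating set that contains the identity and is closed under inverses. The set $A\subseteq G$ of accepted scores is nonempty. A template $\lambda\in\Gamma^{n^2}$ defines a score and a concept:

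$$s(v,\lambda)=\prod_{i:\,v_i=1}\lambda_i,\qquad c_\lambda=\{v: s(v,\lambda)\in A\}.$$

The product is taken in raster order, and is written as a sum in $\mathbb N$ and $\mathbb Z^k$.

For $G=\mathbb N$ the score counts common black pixels. After exchanging the colors of the picture, $A=\{0\}$ is exact matching and $A=\{1,2,\dots\}$ is the forbidden template of [18]. For $G=\mathbb Z^k$ the score is the response of $k$ linear filters. For a finite group it describes a reversible automaton that scans the picture.

*Definition 1:* A rule is *learnable from positive-only examples* if there is an algorithm with the following property. For all $n,\epsilon,\delta,\lambda$, and every distribution $D^+$ on $c_\lambda$, it draws independent examples from $D^+$ and outputs a set $h$ such that, with probability at least $1-\delta$,

$$h\subseteq c_\lambda\quad\text{and}\quad D^+(c_\lambda\setminus h)<\epsilon .$$

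The number of examples, the running time, and the time to test membership in $h$ are polynomial in $n,1/\epsilon,1/\delta$.

In [18] the inclusion $h\subseteq c_\lambda$ is required to hold always. Our algorithm meets that requirement, and our lower bounds do not need it.

*Definition 2:* A set $A\subseteq\mathbb N$ is *periodic* if there are $M\ge1$ and $\theta\in\mathbb N$ such that $a\in A\Leftrightarrow a+M\in A$ for all $a\ge\theta$. A subset of a group is *periodic* if it is a union of cosets of a normal subgroup of finite index.

*Definition 3:* A score $b\notin A$ is *hidden* if $\pi(b)\in\pi(A)$ for every homomorphism $\pi$ from $G$ to a finite group of prime power order. For $G=\mathbb N$ this means that, modulo each prime power, $b$ is congruent to some element of $A$.

**Theorem 1:** Let $(G,\Gamma,A)$ be a template rule of one of the following kinds.

1) $G=\mathbb N$, and $A$ is finite or contains arbitrarily long arithmetic progressions.
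2) $G=\mathbb Z^k$, and $A$ has positive upper density.
3) $G$ is a finitely generated group that is covered by finitely many left translates of $A$.

Then the following conditions are equivalent.

a) The rule is learnable from positive-only examples.

b) It is learnable from polynomially many positive examples, with no limit on time.

c) $A$ is periodic and no score is hidden.

Moreover, if $A$ is periodic and some score is hidden, then there is $c>0$ such that learning with $\epsilon=1/8$ and $\delta=1/2$ requires $\exp((\log n)^{1+c})$ examples for all large $n$.

The first kind includes all sets of positive upper density, by Szemerédi's theorem. The third includes every rule over a finite group.

### A. Polynomials on the Boolean Cube

A function from $\{0,1\}^t$ to a commutative ring is given by a unique multilinear polynomial over that ring. We write $\deg f$ for the degree over $\mathbb Q$, and $\deg_p f$ for the degree modulo a prime $p$. A *boolean* function has the values 0 and 1. On any cube, $\Delta$ denotes the function that equals 1 at the origin and 0 elsewhere. We use three standard facts.

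(F1) Substituting boolean functions of degree at most $d'$ into a function of degree $d$ gives degree at most $dd'$, all degrees being taken over the same ring.

(F2) If $q$ is a power of $p$ and $s$ is an integer, then $\binom{s-1}{q-1}$ is congruent modulo $p$ to 1 if $q\mid s$, and to 0 otherwise. This follows from Lucas' theorem.

(F3) Let $M=\prod p_i^{e_i}$, and let $f_i$ be boolean with $\deg_{p_i}f_i\le d$. Then some multilinear polynomial of degree at most $Md$, with coefficients in $\{0,\dots,M-1\}$, is congruent to $f_i$ modulo $p_i^{e_i}$ for every $i$. To obtain it, raise an integer polynomial for $f_i$ modulo $p_i$ to the power $p_i^{e_i-1}$, and apply the Chinese remainder theorem to the coefficients.

### B. A Nonlearnability Criterion

A *$d$-local product* of length $J$ is a function $W(w)=g_1(w)\cdots g_J(w)$ on $\{0,1\}^t$, where each $g_j$ has values in $\Gamma$ and depends on at most $d$ variables ($d\ge1$). It is *isolating* if

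$$W(0)\notin A,\qquad W(w)\in A\ \text{ for all } w\ne0 .$$

When $G$ is a group, every $G$-valued function of $d$ variables is a $d$-local product. So is $g^{P(w)}$, for $g\in G$ and an integer polynomial $P$ of degree at most $d$.

**The Isolation Lemma:** Suppose there is an isolating $d$-local product of length $J$ in $t$ variables. Let $Q$ be a positive integer with $Q^t\ge8$ and $JQ^d\le n^2$. Then learning with $\epsilon=1/8$ and $\delta=1/2$ requires more than $Q^t/4$ examples.

*Proof:* Let $I_j$ be the set of variables of $g_j$. Allocate a pixel $(j,\sigma)$ for each $j$ and each $\sigma\in[Q]^{I_j}$, in increasing order of $j$. For $x\in[Q]^t$, let $v(x)$ be black exactly at the pixels $(j,x|_{I_j})$. For $y\in[Q]^t$, let the entry of $\lambda(y)$ at $(j,\sigma)$ be the value of $g_j$ on the bits $1[\sigma_i\ne y_i]$, $i\in I_j$. Unused entries are arbitrary.

The score of $v(x)$ against $\lambda(y)$ is $W(w)$, where $w_i=1[x_i\ne y_i]$. Hence $v(x)\in c_{\lambda(y)}$ exactly when $x\ne y$.

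The rest is the usual argument for one-sided error [14], [17], [18]. Put $N=Q^t$. Choose $y$ uniformly, and let $D^+$ be uniform on the pictures $v(x)$ with $x\ne y$. Given at most $N/4$ examples and the learner's random choices, $y$ is uniform among at least $3N/4$ unseen indices. A successful output rejects $v(y)$, and rejects at most $N/8+1\le N/4$ of the $N$ pictures in all. The probability of success is therefore at most $1/3$. □

## III. Making Different Primes Agree

To handle the second example of the introduction we need a polynomial of degree $o(t)$ modulo 6 that has one value at the origin and only two other values on the rest of the cube. A symmetric polynomial, as used in [2], cannot do this. As a function of the weight it has a period $2^a=o(t)$ modulo 2 and a period $3^b=o(t)$ modulo 3. If its value at the origin is not repeated, it takes four different values at the weights $0$, $2^a$, $3^b$, $2^a+3^b$.

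We will instead construct a boolean function that can be computed in low degree modulo several primes, where the computations agree everywhere except at the origin. Throughout this section $K\ge2$ is an integer, and implied constants depend only on the primes involved (on $M$, when a modulus $M$ is given).

### A. Two Representations of $\Delta$

For one prime, Lemma 1 is a form of the construction in [2], and Lemma 2 is the familiar universality of two layers of modular gates (see [3]). To pass to several primes we give each prime its own layer of a composition, an idea used for modular degrees in [16].

*Lemma 1:* Let $\Pi$ be a set of $k\ge1$ primes and let $B=K^{2k}$. There are a boolean function $Y$ and a rational-valued function $X$ on $\{0,1\}^B$ such that

$$XY=\Delta,\qquad \deg X=O(B/K),\qquad \deg_pY=O(B/K)\quad(p\in\Pi).$$

Only primes in $\Pi$ occur in the denominators of the values of $X$.

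*Proof:* Suppose first that $\Pi=\{p\}$. Choose a power $q$ of $p$ with $K\le q<pK$, and put $h=\lfloor K^2/q\rfloor\le K$. With $s$ the weight of the input, define

$$Y=1[q\mid s],\qquad X=\prod_{j=1}^{h}\Big(1-\frac{s}{jq}\Big)=\binom{h-s/q}{h}.$$

Then $XY=\Delta$, and $\deg_pY<q$ by (F2). Binomial polynomials preserve the $\ell$-adic integers, so no prime $\ell\ne p$ occurs in a denominator.

Now let $X',Y'$, on $B'$ variables, serve a set $\Pi'$. Let $X'',Y''$, on $K^2$ variables, serve a new prime $p$. Take $K^2$ blocks $w_j$ of $B'$ variables, so that $B=K^2B'$, and put

$$y_j=1-Y'(w_j),\qquad Y=Y''(y),\qquad X=X''(y)\prod_jX'(w_j).$$

Then $XY=\Delta(y)\prod_jX'(w_j)=\prod_jY'(w_j)X'(w_j)=\Delta$. By (F1), $\deg_pY\le O(K)B'$, and $\deg_{p'}Y\le K^2\,O(B'/K)$ for $p'\in\Pi'$. Also $\deg X\le KB'+K^2\,O(B'/K)$. All three bounds are $O(B/K)$. □

*Lemma 2:* Let $\Pi$ be a set of $k\ge1$ primes, let $\ell\notin\Pi$ be a prime, and let $m=u^k$ for a positive integer $u$. On $\{0,1\}^m$ there is an identity over $\mathbb F_\ell$,

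$$\Delta=\sum_{a=1}^{T}\kappa_a\phi_a,\qquad T\le 2^m, \tag{1}$$

in which each $\phi_a$ is boolean and $\deg_p\phi_a=O(m/u)$ for all $p\in\Pi$.

*Proof:* For $\Pi=\{p\}$, counting the solutions of a linear equation gives

$$\Delta(x)=1-p^{1-u}\sum_{\xi\in\mathbb F_p^u}1[\xi\cdot x=1].$$

This can be reduced modulo $\ell$. Each indicator has degree at most $p-1$ modulo $p$.

To add a prime $p$ to a set $\Pi'$, take $u$ blocks $x_j$ of $m'=m/u$ variables, and expand each factor of $\Delta(x)=\prod_j\Delta(x_j)$ by induction. We get a linear combination of terms

$$\prod_j\phi_{a_j}(x_j)=\Delta\big(1-\phi_{a_1}(x_1),\dots,1-\phi_{a_u}(x_u)\big).$$

Expand the outer $\Delta$ by the identity for $p$. Each resulting boolean function has degree at most $(p-1)m'$ modulo $p$, and at most $u\,O(m'/u)$ modulo each prime in $\Pi'$. Finally, the space of all functions has dimension $2^m$, so at most $2^m$ terms are needed. □

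### B. A Single Point of Disagreement

The next step is the central one. We attach a switch to each term of (1). Either all switches are on, or fewer than $K$ are on. Modulo $\ell$, the sum of the selected terms always has low degree. Modulo the other primes, we can find which terms are selected, and evaluate them one by one when they are few.

*Lemma 3:* Let $\Pi$ be a set of $k\ge1$ primes, let $\ell\notin\Pi$ be a prime, and let $t=K^{4k+1}$. There is a boolean function $f$ on $\{0,1\}^t$ with $f(0)=0$ and

$$\deg_p f=O(t/K)\quad(p\in\Pi),\qquad \deg_\ell(f+\Delta)=O(t/K).$$

*Proof:* Put $m=B=K^{2k}$. Take $X,Y$ from Lemma 1, and take (1) with $u=K^2$. Divide the input $w$ into $m$ groups, each consisting of $K$ blocks of $B$ variables. Thus $t/K=mB$.

For each block $w_j$ and each group $i$ define the bits

$$y_j=1-Y(w_j),\qquad x_i=1-\prod_{j\text{ in group }i}X(w_j)^{\ell-1}\pmod\ell .$$

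Since $XY=\Delta$,

$$w=0\iff x=0\text{ and }y=0. \tag{2}$$

As functions of $w$, these bits have the following degree bounds.

| | modulo $p\in\Pi$ | modulo $\ell$ |
|---|---|---|
| each of the $Km$ bits $y_j$ | $O(B/K)$ | $B$ |
| each of the $m$ bits $x_i$ | $KB$ | $O(B)$ |

The entries $B$ and $KB$ are just the numbers of variables involved.

Identify $\mathbb F_\ell^m$ linearly with the field $F$ of order $\ell^m$. Read $y$ as a list of $K$ elements of $F$, and let $g_y$ be the polynomial of degree less than $K$ with these coefficients. Choose distinct points $\alpha_1,\dots,\alpha_T\in F$, which is possible because $T\le2^m$. Define

$$z_a(y)=1[g_y(\alpha_a)=0],\qquad S(x,y)=\sum_{a=1}^T\kappa_a\,z_a(y)\,\phi_a(x)\in\mathbb F_\ell ,$$

and let

$$f(w)=1[\,y\ne0\text{ and }S(x,y)\ne0\,].$$

*The degree modulo $\ell$.* If $y=0$, all $z_a$ equal 1, so $S(x,0)=\Delta(x)$ by (1). Together with (2), this gives

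$$f+\Delta=1[S\ne0]=S^{\ell-1}\pmod \ell .$$

The condition $g_y(\alpha_a)=0$ consists of $m$ linear equations over $\mathbb F_\ell$. Hence $z_a$ has degree at most $(\ell-1)m$ in $y$, and $O(mB)$ in $w$. Any function of the $m$ bits $x_i$ also has degree $O(mB)$ in $w$. Therefore $\deg_\ell(f+\Delta)=O(mB)$.

*The degree modulo $p\in\Pi$.* Summing over the nonzero $\eta\in\{0,1\}^{Km}$, write

$$f=\sum_{\eta\ne0}1[y=\eta]\cdot 1[S(x,\eta)\ne0].$$

The first factor has degree at most $Km\cdot O(B/K)=O(mB)$. Since $g_\eta$ is a nonzero polynomial, fewer than $K$ of the numbers $z_a(\eta)$ are nonzero. So the second factor is a function of fewer than $K$ of the bits $\phi_a(x)$. Each of these has degree $O(m/K^2)$ in $x$. By (F1), the second factor has degree at most

$$K\cdot O(m/K^2)\cdot KB=O(mB)$$

in $w$. Therefore $\deg_pf=O(mB)$. □

**The Agreement Lemma:** Let $M=q_1\cdots q_r$, where $r\ge2$ and the $q_j>1$ are powers of distinct primes $p_j$. Let $t=K^{4r-3}$. There are a partition $S_1,\dots,S_r$ of $\{0,1\}^t\setminus\{0\}$ and multilinear polynomials $P_1,\dots,P_r$ of degree $O(t/K)$, with coefficients in $\{0,\dots,M-1\}$, such that

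$$P_j(w)\equiv 1[w\in S_j]\pmod M\quad(w\ne0),\qquad P_j(0)\equiv0\pmod{M/q_j}.$$

*Proof:* Let $f_i$ be given by Lemma 3, with $\ell=p_i$ and with $\Pi$ the other $r-1$ primes. Put $F=(f_1,\dots,f_r)$ and $F^{(i)}=F+\Delta e_i$, where $e_i$ is the $i$th unit vector. All coordinates of $F^{(i)}$ are boolean and have degree $O(t/K)$ modulo $p_i$. Away from the origin $F^{(i)}=F$, while $F^{(i)}(0)=e_i$.

Choose any map $\tau:\{0,1\}^r\to\{1,\dots,r\}$ with $\tau(e_i)=i$, and let $S_j=\{w\ne0:\tau(F(w))=j\}$. The boolean function $1[\tau(F^{(i)})=j]$ has degree $O(t/K)$ modulo $p_i$. It is the indicator of $S_j$ away from the origin, and it vanishes at the origin if $i\ne j$. For each $j$, combine these $r$ functions by (F3). □

## IV. Learnable Template Rules

All the learnable rules in Theorem 1 are learned by one algorithm, which has a degree parameter $d$. It is the lattice algorithm of Helmbold, Sloan, and Warmuth [12], applied to products of pixels.

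*The algorithm:*

> Let $\Phi(v)\in\{0,1\}^D$ list all products of at most $d$ distinct pixels of $v$, including the empty product.
>
> Let $\Lambda$ be the set of integer combinations of the vectors $\Phi(v)$ of the examples.
>
> Output $h=\{v:\Phi(v)\in\Lambda\}$.

*Lemma 4:* Let $d$ be a constant. Suppose that for each $\lambda$ and each $v\notin c_\lambda$ there are a prime $p$ and a polynomial over $\mathbb F_p$ of degree at most $d$ that vanishes on $c_\lambda$ but not at $v$. Then the rule is learnable from positive-only examples.

*Proof:* Such a polynomial defines a homomorphism $\mathbb Z^D\to\mathbb F_p$ that vanishes on $\Lambda$ but not at $\Phi(v)$. Hence $h\subseteq c_\lambda$ always. We have $D=O(n^{2d})$, and membership in an integer lattice given by generators can be tested in polynomial time [13].

A maximal linearly independent set of example vectors generates a lattice of covolume at most $D^{D/2}$ in its span, by Hadamard's inequality. Adding an example vector outside the current lattice at least halves the covolume, which is never less than 1. So $\Lambda$ is generated by at most $T=D+(D/2)\log_2D$ examples, and there are at most $2^{n^2T}$ possible outputs.

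The probability that some possible output with error at least $\epsilon$ contains $N$ independent examples is at most $2^{n^2T}e^{-\epsilon N}$. This is at most $\delta$ when $N\ge(n^2T+\ln(1/\delta))/\epsilon$. □

We now prove that c) implies a) in Theorem 1.

### A. Counting Rules

Let $A\subseteq\mathbb N$ have period $M$ from $\theta$ on, and suppose no score is hidden. For each $b\notin A$ fix a prime power $q_b$ modulo which $b$ differs from every element of $A$. Let $v\notin c_\lambda$ have score $b$, let $p$ be the prime dividing $q_b$, and write $s(u)=s(u,\lambda)$.

If $b<\theta$, use the polynomial $\binom{s(u)-b-1}{q_b-1}$ modulo $p$. It has the required property by (F2). Its degree is bounded because there are only finitely many such $b$.

If $b\ge\theta$, put $q=\gcd(q_b,M)$. No $a\in A$ with $a\ge\theta$ is congruent to $b$ modulo $q$, since otherwise some $a+jM\in A$ would be congruent to $b$ modulo $q_b$. Choose a set $I$ of $\theta$ pixels that are black in both $v$ and $\lambda$, and use

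$$\binom{s(u)-b-1}{q-1}\prod_{i\in I}u_i\pmod p .$$

This equals 1 at $v$. For $u\in c_\lambda$, the product vanishes if $s(u)<\theta$, and the binomial coefficient vanishes otherwise. The degree is less than $M+\theta$, so Lemma 4 applies.

### B. Group Rules

Let $A$ be a union of cosets of a normal subgroup $H$ of finite index, and suppose no score is hidden. Let $v\notin c_\lambda$ have score $b$. There is a homomorphism $\pi$ onto a finite $p$-group $P$ with $\pi(b)\notin\pi(A)$. Since $\pi(A)$ is a union of cosets of $\pi(H)$, we may replace $P$ by $P/\pi(H)$. Thus $|P|\le[G:H]$.

Products in $p$-groups have bounded degree (compare [3]). Indeed, in the group algebra $\mathbb F_p[P]$,

$$\pi(s(u,\lambda))=\prod_i\big(1+u_i(\pi(\lambda_i)-1)\big).$$

The elements $\pi(\lambda_i)-1$ lie in the augmentation ideal, whose $|P|$th power is zero. So the coefficient of $\pi(b)$ is a polynomial in $u$ of degree less than $|P|$. It equals 1 at $v$ and 0 on $c_\lambda$, and Lemma 4 applies.

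## V. Nonlearnable Template Rules

Clearly a) implies b). To show that b) implies c), we first treat periodic rules with a hidden score, and then prove that b) forces periodicity.

### A. Nonlearnability of Rules with a Hidden Score

Let $A$ be periodic and let $b$ be hidden. We construct isolating products from the Agreement Lemma.

*Counting rules.* Let $M=q_1\cdots q_r$ be a period from $\theta$ on. Replacing $M$ by a multiple, we may assume $r\ge2$. For each $j$, take a power of $p_j$ that is divisible by $q_j$ and exceeds $b+\theta$. Some $a_j\in A$ is congruent to $b$ modulo this power. Since $a_j\ne b$, we have $a_j\ge\theta$.

Let $R$ be the polynomial $\sum_j(a_j-b)P_j$, with its coefficients reduced modulo $M$ to $\{0,\dots,M-1\}$. Its constant term is 0, because $q_j$ divides $a_j-b$ and $M/q_j$ divides $P_j(0)$. Put

$$W(w)=b+R(w)+\theta M\sum_iw_i .$$

Then $W(0)=b$. On $S_j$ we have $W\ge\theta$ and $W\equiv a_j\pmod M$, so $W\in A$. All coefficients are nonnegative, so $W$ is a sum of monomials, with repetitions. It is therefore an isolating local product.

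*Group rules.* Let $A$ be a union of cosets of a normal subgroup $H$ of finite index. We may work in the finite group $\bar G=G/H$, since a product of generators in $\bar G$ lifts to $G$. The image of $b$ is still hidden, so $\bar G$ is not of prime power order. Write $M=|\bar G|=q_1\cdots q_r$, with $r\ge2$.

The elements of order prime to $p_j$ generate a normal subgroup whose quotient is a $p_j$-group. As $b$ is hidden, some $a_j\in A$ has the same image as $b$ in this quotient. Thus

$$a_j=b\,g_{j1}g_{j2}\cdots g_{jh_j},$$

where the order of each $g_{ji}$ divides $M/q_j$. Put

$$W(w)=b\prod_{j=1}^r\prod_{i=1}^{h_j}g_{ji}^{\,P_j(w)} .$$

By the Agreement Lemma, $W(0)=b$ and $W=a_j$ on $S_j$. So $W$ is isolating.

*The number of examples.* In both cases $t=K^{4r-3}$, the locality is $d=O(K^{4r-4})$, and the length is $J=O((t+1)^d)$. The Isolation Lemma with $Q=2$ uses $\exp(O(K^{4r-4}\log K))$ pixels. Take the largest $K$ for which this bound is at most $n^2$. More than $2^t/4$ examples are then required, where

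$$t=\Omega\Big((\log n/\log\log n)^{1+\frac1{4r-4}}\Big). \tag{3}$$

This proves the last statement of Theorem 1.

### B. Nonlearnability of Aperiodic Rules

Call $A$ *$\rho$-closed* if there is no isolating $d$-local product in $t\ge\rho d$ variables, for any $d$. Equivalently, if such a product lies in $A$ at all nonzero points, then it also lies in $A$ at the origin.

Condition b) implies that $A$ is $\rho$-closed for some integer $\rho\ge2$. Indeed, suppose $O(n^\alpha)$ examples suffice for $\epsilon=1/8$ and $\delta=1/2$. Fix an isolating product and let $Q\to\infty$ in the Isolation Lemma. This gives $Q^t=O(Q^{d\alpha/2})$, so $t\le d\alpha/2$.

The following lemma lets us spread periodicity from one residue class to the rest of $A$.

*Lemma 5:* For all $M\ge2$ and $\rho$ there are $d$, $t\ge\rho d$, a set $Z\subseteq\{0,1\}^t$ containing the origin, and integer-valued functions $U,V$ on $\{0,1\}^t$ with these properties.

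1) $U$ is a sum of boolean functions of at most $d$ variables each. It equals 0 on $Z$, and is congruent to 1 modulo $M$ outside $Z$.
2) $V$ has degree at most $d$. It vanishes on $Z\setminus\{0\}$, and $V(0)>0$.

*Proof:* Take $X,Y,B$ from Lemma 1 for the primes dividing $M$. By (F3), $Y$ is congruent modulo $M$ to a polynomial $\tilde Y$ of degree $O(B/K)$ with nonnegative integer coefficients. Use $K$ blocks $w_1,\dots,w_K$, so that $t=KB$. Let $Z$ be the set on which all $Y(w_j)$ equal 1, and put

$$U=\sum_{j=1}^K(1-Y(w_j))\prod_{i<j}\tilde Y(w_i),\qquad V=E\prod_{j=1}^KX(w_j),$$

where the positive integer $E$ clears denominators.

Every term of $U$ vanishes on $Z$, and modulo $M$ the sum telescopes to $1-\prod_jY(w_j)$. Expanding the products of the $\tilde Y$ into monomials writes $U$ as a sum of boolean functions of $O(B)$ variables each. Also $\deg V=O(B)$, and $V=E\Delta$ on $Z$. So $d=O(t/K)$, and it suffices to take $K$ large. □

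*Lemma 6:* Let $A$ be a $\rho$-closed subset of $\mathbb Z^k$, or of $\mathbb N$ with $k=1$. If $A$ contains a grid $c+M\{0,\dots,\rho-1\}^k$ with $M\ge1$, then $A$ is periodic.

*Proof:* Suppose $a,a+g,\dots,a+(\rho-1)g\in A$, with $g\in G$. The 1-local product $a+g\sum_{i=1}^{\rho}(1-w_i)$ shows that $a+\rho g\in A$. Extending the grid along one axis after another gives $c+M\mathbb Z^k\subseteq A$, or $c+M\mathbb N\subseteq A$, respectively. We may assume $M\ge2$. Take $Z,U,V$ from Lemma 5, and put $M'=MV(0)$.

In $\mathbb Z^k$, let $a\in A$ and $g\in\mathbb Z^k$, and consider

$$W=a+MVg+U(c-a).$$

Outside $Z$ its values lie in $c+M\mathbb Z^k$, and on $Z\setminus\{0\}$ it equals $a$. Hence $W(0)=a+M'g$ belongs to $A$. So $A$ is a union of cosets of $M'\mathbb Z^k$.

In $\mathbb N$ we must avoid negative terms. Replace each negative monomial $-\mu$ of $MV$ by $(1-\mu)-1$. This shows that $a_0+MV$ is a sum of boolean functions of at most $d$ variables, for some constant $a_0\ge0$. For $a\in A$ with $a\ge a_0+c$, choose $e\ge0$ with $a+e\equiv c\pmod M$, and consider the $d$-local product

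$$W=a+MV+eU .$$

Outside $Z$ it is at least $c$ and congruent to $c$ modulo $M$. On $Z\setminus\{0\}$ it equals $a$. Hence $a+M'\in A$. It follows that each residue class modulo $M'$ is eventually contained in $A$ or eventually disjoint from it. □

We now finish the proof of Theorem 1 by showing that a $\rho$-closed set of each of the three kinds is periodic. We use the theorem of Furstenberg and Katznelson [7]: for every $\rho$, a subset of $\mathbb Z^k$ of positive upper density contains a grid $c+M\{0,\dots,\rho-1\}^k$ with $M\ge1$.

*The first two kinds.* A finite subset of $\mathbb N$ is periodic. In the remaining cases $A$ contains a grid, and Lemma 6 applies.

*The third kind.* Let $H=\{g:Ag=A\}$. It suffices to show that this subgroup has finite index, since it then contains a normal subgroup of finite index.

We first use commutators to compute a conjunction, as in [3]. For $a\in A$ and any $g_1,\dots,g_\rho\in G$, consider the two 1-local products

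$$a\,[g_1^{1-w_1},g_2^{1-w_2},\dots,g_\rho^{1-w_\rho}]^{\pm1},$$

where the bracket is the iterated commutator. Both equal $a$ when $w\ne0$, so their values at the origin lie in $A$. Hence $H$ contains the $\rho$th term $\gamma_\rho(G)$ of the lower central series. Passing to the quotient, we may assume that $G$ is nilpotent.

A finitely generated nilpotent group is polycyclic. So there are $g_1,\dots,g_k$ such that every element has the form $g_1^{z_1}\cdots g_k^{z_k}$. Fix $g\in G$, and define

$$\psi:\mathbb Z^{k+1}\to G,\qquad \psi(z)=g_1^{z_1}\cdots g_k^{z_k}\,g^{z_{k+1}} .$$

Finitely many translates $fA$ cover $G$, so some set $A'=\psi^{-1}(fA)$ has positive upper density. If $W$ is a $d$-local product in $\mathbb Z^{k+1}$, then $f^{-1}\psi(W)$ is one in $G$. Thus $A'$ is $\rho$-closed, and by Lemma 6 it is periodic. Periodicity in the last coordinate gives $fAg^{M'}=fA$ for some $M'\ge1$. Therefore $H$ contains a positive power of every element of $G$.

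In a nilpotent group, $H$ is joined to $G$ by a finite chain of subgroups, each normal in the next. Every quotient in this chain is finitely generated, nilpotent, and torsion, and hence finite. So $H$ has finite index.

Thus b) implies that $A$ is periodic, and Section V-A then excludes hidden scores. This completes the proof of Theorem 1. □

## VI. Set Systems and Codes

### A. A Converse to the Frankl–Wilson Theorem

**Theorem 2:** Fix $M\ge2$, a nonempty set $L\subseteq\mathbb Z_M$, and a residue $b\notin L$. Let $r$ be the number of distinct primes dividing $M$. Consider families of subsets of an $h$-element set whose sizes are congruent to $b$, and whose pairwise intersections have sizes in $L$, modulo $M$.

1) If $b$ differs from every element of $L$ modulo some prime power $q$ dividing $M$, then every such family has $O(h^{q-1})$ members.
2) Otherwise $r\ge2$, and for all large $h$ there is such a family, with all sets of equal size, that has
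$$\exp\Big(\Omega\big((\log h/\log\log h)^{1+\frac1{4r-4}}\big)\Big)$$
members.

*Proof:* Part 1) is the known bound [1], [6]. For each member $F$, the polynomial $\binom{|u\cap F|-b-1}{q-1}$ in the indicator vector of $u$ is 1 at $F$ and 0 at the other members, modulo the prime dividing $q$. These polynomials are linearly independent and have degree less than $q$.

In part 2), $M$ is not a prime power, since $b\notin L$. Write $M=q_1\cdots q_r$, and choose $a_j\in L$ with $a_j\equiv b\pmod{q_j}$. By the Agreement Lemma,

$$P=b+\sum_j(a_j-b)P_j\pmod M$$

equals $b$ at the origin and lies in $L$ elsewhere. It has degree $d=O(t/K)$.

We convert $P$ to a set system as in [9], [15]. Write $P\equiv\sum_{|I|\le d}\beta_I\prod_{i\in I}(1-w_i)$ with $0\le\beta_I<M$. For $x\in\{0,1\}^t$ let

$$F_x=\{(I,\,x|_I,\,e):|I|\le d,\ 1\le e\le\beta_I\}.$$

These sets have equal size, and $|F_x\cap F_y|\equiv P(x\oplus y)\pmod M$. In particular they are distinct. There are $2^t$ of them, on at most $M(2t+1)^d$ points. Choose $K$ as in (3). □

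*Example:* There are $\exp(\Omega((\log h/\log\log h)^{5/4}))$ subsets of an $h$-element set with sizes divisible by 6 and all pairwise intersections congruent to 3 or 4 modulo 6. Two residues is the least possible number, because part 1) always applies when $|L|=1$.

### B. Three-Query Codes over Every Field

Efremenko [5] constructed three-query locally decodable codes of subexponential length in characteristic 2. He used a special trinomial that vanishes at three prescribed roots of unity, one for each of Grolmusz's residues. With two residues an ordinary quadratic suffices. The resulting codes are longer than his, but they exist over every field, including $\mathbb Q$ and $\mathbb R$.

**Corollary:** For every field $\mathbb F$ and all large $k$ there is a linear code $\mathbb F^k\to\mathbb F^N$ with

$$N\le\exp\exp\big(O((\log k)^{4/5}\log\log k)\big)$$

and the following property. If at most a fraction $\eta$ of a codeword is corrupted, any message symbol can be recovered from three queries with probability at least $1-45\eta$.

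*Proof:* We follow [5]. Choose distinct primes $p_1,p_2\in\{2,3,5\}$ other than the characteristic, and let $M=p_1p_2\le15$. Apply Theorem 2 with $b=0$ and $L=\{p_1,p_2\}$. The indicator vectors of the sets give $u_1,\dots,u_k\in\mathbb Z_M^h$ with

$$u_i\cdot u_i=0,\qquad u_i\cdot u_j\in L\quad(i\ne j),\qquad \log h=O((\log k)^{4/5}\log\log k).$$

Let $\zeta$ be a primitive $M$th root of unity, and let $\tau:\mathbb F(\zeta)\to\mathbb F$ be linear with $\tau(1)=1$. Let $\beta_0+\beta_1T+\beta_2T^2$ equal 1 at $T=1$ and vanish at $\zeta^{p_1}$ and $\zeta^{p_2}$. For a message $a\in\mathbb F^k$ put $C(z)=\sum_ja_j\zeta^{u_j\cdot z}$. Then for every $z\in\mathbb Z_M^h$,

$$\sum_{e=0}^2\beta_e\,C(z+eu_i)=a_i\,\zeta^{u_i\cdot z}.$$

The codeword has the symbol $\tau(\beta_e\zeta^{-s}C(z))$ at each position $(z,e,s)\in\mathbb Z_M^h\times\{0,1,2\}\times\mathbb Z_M$. To recover $a_i$, choose $z$ uniformly and add the three symbols at the positions $(z+eu_i,\,e,\,u_i\cdot z)$. Each position is queried with probability at most $M^{-h}$, and $N=3M^{h+1}$. So a corrupted position is queried with probability at most $3M\eta\le45\eta$. □

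## VII. Concluding Remarks

For the rules covered by Theorem 1, learnability from positive-only examples can be read from the accepted scores. If polynomially many examples suffice, then integer combinations of products of a few pixels already give an efficient learner. If that learner fails for every degree, no other representation and no amount of computation will help.

The classification does not cover every rule. We have not settled infinite sets of counts without long arithmetic progressions, such as the squares or the powers of two. This case is related to Bukh's problem on the rank of matrices with few distinct entries [4]. Rules whose accepted set changes with the resolution or with the template, such as the percentage thresholds of [18], are also outside Theorem 1. Finally, the exponent in (3) comes from the construction, and we do not claim that it is optimal.
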